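# A short passive segment can stabilize the collective modes of a nearly critical one-dimensional cochlea

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hair cells sharpen hearing by cancelling friction on the basilar membrane. Momi et al. found that uniform cancellation destabilizes low-frequency *extended* modes for many response kernels, and on this basis argued against the single exponential kernel. How much of the cochlea can be tuned if activity varies with position? We study the continuum version of their linear model. With their human parameters and exponential kernel, we construct a provably stable cochlea in which more than 99% of the friction at resonance is cancelled along 85% of the membrane. In the limit of weak friction, at generic coupling, we determine the least length that must remain untuned for any scale-invariant, exponentially decaying kernel. This length grows at most as one third of the logarithm of the kernel's low-frequency overcompensation, and the coefficient 1/3 is optimal. In the same limit we analyze their local feedback rule, with activity confined between zero and a subcritical ceiling. For kernels that oppose friction at all frequencies below resonance, it keeps the cochlea stable. For large targets and a ceiling near criticality, its time-averaged detuning comes within an explicit factor of the optimum, which is 5/4 for their exponential kernel.

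## Introduction

The sensitivity of the ear is often attributed to oscillators poised near a Hopf bifurcation along the basilar membrane (BM) [1, 2]. These oscillators share one fluid, so the cochlea can be unstable even when each of them is stable.

Momi, Abbott, Rubinfien, Machta and Graf [3] exposed this difficulty by adding explicit hair cell response kernels to a standard model [4]. Besides localized modes, they found a few extended modes below the lowest resonant frequency of the BM. A kernel that just cancels friction at resonance may overcancel it at lower frequencies and drive these modes. They proposed that net friction should stay positive below resonance, and supported this criterion numerically for uniform tuning. Near criticality, the criterion excludes the simplest molecular mechanism, a single relaxation step.

Later work described both types of mode analytically in the passive cochlea [5]. Stability with activity is usually decided numerically [6], and two such computations point to the apex. Appendix F of Ref. [3] found that the kernel in the apical half matters most. Murakami [7] suppressed end modes of a different, viscous model by adding a fitted apical resistance. Neither gives a stability proof or a bound on how much of the membrane must be given up.

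Here we show that a kernel which fails the criterion can still tune most of the cochlea. At the parameters of Ref. [3], the exponential kernel works on about six of the seven octaves (Theorem 1). At weak friction and generic coupling, the least untuned length is the value of a linear program (Theorem 2). This value obeys a sharp bound that is independent of the cochlea's length and coupling (Theorem 3). In the same limit, local feedback with bounded activity approximates the optimum, provided the kernel opposes friction throughout the band below resonance (Theorem 4).

## Results

### Wave equation and response kernels

We use the continuum equations of Ref. [3]. Position is $y=k(L-x)\in[0,\Lambda]$, measured from the apex. Frequency is measured in units of $\omega_L=\omega_0e^{-kL}\approx2\pi\times166$ Hz, so the passive resonant frequency is $\Omega(y)=e^y$.

For motion proportional to $e^{st}$, the rescaled pressure $p$, BM displacement $h$ and oval window displacement $d$ obey

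$$
\begin{gathered}
p''=\nu^2s^2h,\qquad p=Zh,\\
p(0)=0,\qquad p'(\Lambda)=-\mu s^2d,\qquad p(\Lambda)=Z_{\rm ow}d,
\end{gathered}\tag{1}
$$

with impedances

$$
Z=s^2+\varepsilon s+\Omega^2+\varepsilon C(y)\,\Omega\,G(s/\Omega),\qquad Z_{\rm ow}=s^2+\zeta\varepsilon s+\omega_{\rm ow}^2. \tag{2}
$$

| Symbol | Meaning | Human value |
|---|---|---|
| $\Lambda$ | length, $kL$ | 4.83 |
| $\varepsilon$ | friction, $\xi/\omega_L$ | 0.0958 |
| $\nu$ | fluid coupling, $(2\rho W_{\rm bm}/A_{\rm cs}\sigma_{\rm bm})^{1/2}/k$ | 22.4 |
| $\mu$ | window coupling, $2\rho A_{\rm ow}/(A_{\rm cs}\sigma_{\rm ow}k)$ | 2.28 |
| $\omega_{\rm ow}$ | window resonance | 9.03 |
| $\zeta$ | relative window friction, $\xi_{\rm ow}/\xi$ | 5 |

**Table I.** Dimensionless form of the parameters in Ref. [3].

The *profile* $C(y)$ is the strength of hair cell activity, a measurable function with values in $[0,2]$. The function $G$ is the Laplace transform of a real causal kernel $g$, normalized by $\operatorname{Im}G(i)=-1$. The relative net friction is

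$$
\Xi(y,\omega)=\frac{\operatorname{Im}Z(y,i\omega)}{\varepsilon\omega}=1-C(y)\,a(\omega/\Omega),\qquad a(\beta)=-\frac{\operatorname{Im}G(i\beta)}{\beta}. \tag{3}
$$

Since $a(1)=1$, a position is critical when $C=1+O(\varepsilon)$. We write $a_+$ and $a_-$ for the maximum and minimum of $a$ on $[0,1]$. At weak friction, the criterion of Ref. [3] fails near criticality whenever $a_+>1$. The exponential kernel with decay rate $\alpha\Omega$ has

$$
G(\sigma)=\frac{1+\alpha^2}{\sigma+\alpha},\qquad a(\beta)=\frac{1+\alpha^2}{\beta^2+\alpha^2},\qquad a_+=a(0)=1+\alpha^{-2},\qquad a_-=1 .
$$

To define stability, treat the oval window as one extra point located at $y=\Lambda$. There, $h$, $Z$, $\Omega$ and $\Xi$ take the values $d$, $Z_{\rm ow}$, $\omega_{\rm ow}$ and $\zeta$. Let $\mathfrak m$ be Lebesgue measure on the BM plus a mass $\mu/\nu^2$ at this point. Equation (1) becomes $T(s)h=0$ in $L^2(\mathfrak m)$, where

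$$
T(s)=Z(\cdot,s)+s^2\mathcal K,\qquad (\mathcal Kh)(y)=\nu^2\!\int\min(y,y')\,h(y')\,d\mathfrak m(y'). \tag{4}
$$

The fluid mass $\mathcal K$ is compact and positive semidefinite. We call a profile **stable** if $T(s)$ is invertible for every $\operatorname{Re}s\ge0$. This covers localized and extended modes together.

### A stable cochlea with the exponential kernel

Take $\alpha=2$, the unstable example in Fig. 2 of Ref. [3]. Its exact critical strength is $C_{100}(y)=1+2\varepsilon/(5\Omega)$. At strength $fC_{100}$, with $0\le f\le1$, at least a fraction $f$ of the friction at resonance is cancelled.

**Theorem 1.** *Let $\alpha=2$, let $\Lambda,\mu,\omega_{\rm ow},\zeta$ be as in Table I, and let $0<\varepsilon\le0.096$ and $\nu\ge22$. The profile $C=fC_{100}$ with*

$$
f(y)=\frac{f_\infty}{1+e^{-n(y-y_0)}} \tag{5}
$$

*is stable whenever $0\le f_\infty\le1$, $\ 0<n\le150$ and $y_0\ge0.65+2.5/n$.*

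For example, choose $f_\infty=1$, $n=150$ and $y_0=2/3$. Then $f>0.99$ for $y\ge0.7$, and $1-f<10^{-6}$ for $y\ge0.76$. The region $y\ge0.7$ covers all but 5.1 mm of the 35 mm membrane, including every place with passive resonance above 335 Hz. Throughout it, net friction is negative for $\omega\le0.97\,\Omega$.

The proof (Appendix A) takes the energy balance along a complex path $\mathcal P$ from $0$ to $\Lambda$. Suppose that $Z(\cdot,i\omega)$ is holomorphic and nonzero on the closed region between $\mathcal P$ and the real axis. Let $e^{i\varphi}$ be the unit tangent to $\mathcal P$, and let $\psi$ be a constant. Integrating the derivative of $\operatorname{Im}(e^{i\psi}\bar pp')$ along $\mathcal P$ shows that any mode at $s=i\omega$ satisfies

$$
\int_{\mathcal P}\Big[\sin(\psi-\varphi)|p'|^2+\nu^2\omega^2\operatorname{Im}\big(e^{-i(\psi+\varphi)}Z\big)|h|^2\Big]|dy|
+\mu\omega^2\operatorname{Im}\big(e^{-i\psi}Z_{\rm ow}\big)|d|^2=0 . \tag{6}
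$$

This is Hille's Green's transform [8], used in the spirit of complex scaling [9]. Above the real axis, the stiffness $e^{2y}$ gains a positive imaginary part, which outweighs the negative friction. The passive apex gives the path room to climb to the necessary height.

### The least detuning compatible with stability

For general kernels we work at weak friction, under the following assumptions.

**(W)** The kernel satisfies $\int_0^\infty e^{ct}|g(t)|\,dt<\infty$ for some $c>0$. The parameters $\Lambda,\nu,\mu,\zeta>0$ and $1<\omega_{\rm ow}\le e^\Lambda$ are fixed as $\varepsilon\to0$. The frictionless cochlea has no mode at exactly $\omega=1$.

The last condition excludes a discrete set of couplings, for which $\nu^2$ is an eigenvalue of the Sturm–Liouville problem obtained from Eq. (1) at $s=i$, $\varepsilon=0$. Constants and thresholds for $\varepsilon$ may depend on the fixed data.

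The frictionless cochlea has finitely many modes $h_j$, all with frequencies $0<\omega_j<1$ (Appendix B). These are the extended modes. We take them real, with $\langle h_j,(1+\mathcal K)h_j\rangle=1$. Define the friction felt by mode $j$, and the *detuning* of a profile, by

$$
\Gamma_j[C]=\int\Xi(\cdot,\omega_j)\,h_j^2\,d\mathfrak m,\qquad D[C]=\int_0^\Lambda(1-C)\,dy .
$$

If $C$ takes only the values 0 and 1, then $D[C]$ is the passive length. Consider the linear program

$$
\ell_*=\min\big\{D[C]:\ 0\le C\le1,\ \ \Gamma_j[C]\ge0\text{ for all }j\big\}. \tag{7}
$$

The minimum exists by weak-* compactness, since $\Gamma_j[0]>0$. Similar programs arise in placing weak dampers on a string [10]. Here the continuum of nearly critical localized modes must be controlled as well.

**Theorem 2.** *Assume (W).*

*(i) For small $\varepsilon$, every stable profile has $D[C]\ge\ell_*-O(\varepsilon)$. In particular, for $0<\eta<1$, it has $C<1-\eta$ on a set of length at least $\ell_*-\eta\Lambda-O(\varepsilon)$.*

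*(ii) There is a set $S$ of length $\ell_*$ such that, for each $0<\eta<1$, the profile equal to $0$ on $S$ and to $1-\eta$ elsewhere is stable for all sufficiently small $\varepsilon$.*

Thus $\ell_*$ is exactly the length that must be given up at weak friction. It is positive precisely when $\Gamma_j[1]<0$ for some $j$.

### A cube-root law

Equation (7) involves more modes as the coupling increases, and a longer cochlea contains more negative friction. Nevertheless, $\ell_*$ is bounded in terms of the kernel alone.

**Theorem 3.** *Assume (W). There is an absolute constant $c_0$ such that*

$$
\ell_*\le\tfrac13\ln a_++c_0 . \tag{8}
$$

*The apical segment $y\le\frac13\ln a_++c_0$ can serve as the passive set in Theorem 2(ii). Conversely, if $a(0)>1$, then with the other data fixed,*

$$
\liminf_{\nu\to\infty}\ell_*\ \ge\ -\tfrac13\ln\Big[\frac1{a(0)}+\Big(1-\frac1{a(0)}\Big)e^{-3\Lambda}\Big]. \tag{9}
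$$

For a long cochlea, the right side of Eq. (9) tends to $\frac13\ln a(0)$. Exponential kernels have $a(0)=a_+$, which grows without bound as $\alpha\to0$. The coefficient $1/3$ therefore cannot be improved, even by scattering the passive cells along the membrane.

A segment of length $\ell$ spans a frequency ratio $e^\ell$. Hence the lowest tuned frequency need rise only as the cube root of $a_+$. The exponent comes from the envelope $e^{-3y}$ of $h_j^2$ (Appendix C).

### Self-tuning comes close to the optimum

Solving Eq. (7) requires knowledge of every extended mode. Can hair cells do nearly as well with local information?

As in Ref. [3], drive the oval window with white noise. The mean-square displacement is

$$
V(y)=\int_0^\infty|H(y,\omega)|^2d\omega,\qquad H(\cdot,\omega)=T(i\omega)^{-1}b,
$$

where $b$ is supported on the window. We choose units with $\pi\|b\|^2=2\omega_{\rm ow}^2$. A passive cochlea then has $\int V\,dy\le1/\varepsilon$, by Eq. (D1), so we write the target mean square as $M/\varepsilon$. In slow time $\tau$, the feedback rule of Ref. [3] reads

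$$
\partial_\tau C=1-\varepsilon V/M . \tag{10}
$$

We confine $C$ to $[0,1-\eta]$ by suppressing outward drift at the endpoints. Some ceiling is needed, because the pressure vanishes at the helicotrema and a uniform target cannot be met there. The ceiling does not itself protect the extended modes. By Theorem 2, the profile $C\equiv1-\eta$ is unstable at weak friction whenever $\eta\Lambda<\ell_*$.

**Theorem 4.** *Assume (W) and $a_->0$, and fix $0<\eta<1$. For all sufficiently small $\varepsilon$ and every $M>0$, the confined rule (10), started from $C=0$, has a unique solution for all time. The profile is stable at every time, and*

$$
\limsup_{\tau_1\to\infty}\frac1{\tau_1}\int_0^{\tau_1}D[C(\tau)]\,d\tau\ \le\ \frac{a_+}{a_-}\,(\ell_*+\eta\Lambda)+\frac{2}{a_-M}. \tag{11}
$$

As $\eta\to0$ and $M\to\infty$, the bound tends to $a_+/a_-$ times the least detuning that any stable design can achieve. For the exponential kernel with $\alpha=2$, this factor is $5/4$. The proof (Appendix D) combines an exact sum rule with a version of the potential-function argument for online gradient descent [11].

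## Discussion

Extended modes do constrain the cochlea, as Momi et al. argued. At strong coupling and sufficiently weak friction, Eq. (9) shows that no profile brings the whole membrane close to criticality with a kernel having $a(0)>1$. However, the constraint can be met near the apex. Stability of extended modes therefore does not, by itself, rule out a single relaxation step in the rest of the cochlea.

The cochlea of Theorem 1 has negative friction on the basal side of resonance. This is where negative damping has been inferred from measurements [12], and where the criterion of Ref. [3] forbids it. The real apex is also less sharply tuned than the base [13], although our results do not show that stability is the reason.

Several questions remain. Our theorems concern the linear continuum model with smooth stiffness, so they omit reflections from a coarse lattice or from stiffness disorder. Theorems 2 and 4 give no explicit threshold for $\varepsilon$. In particular, we do not claim that 5.1 mm is optimal at human friction; the asymptotic bound (9) for the same kernel corresponds to 0.54 mm. Finally, Theorem 4 controls a time average and leaves open whether the profile converges.

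## References

1. S. Camalet, T. Duke, F. Jülicher and J. Prost, Proc. Natl. Acad. Sci. USA **97**, 3183 (2000).
2. T. Duke and F. Jülicher, Phys. Rev. Lett. **90**, 158101 (2003).
3. A. S. Momi, M. C. Abbott, J. Rubinfien, B. B. Machta and I. R. Graf, PRX Life **3**, 013001 (2025); arXiv:2407.14496.
4. C. L. Talmadge, A. Tubis, G. R. Long and P. Piskorski, J. Acoust. Soc. Am. **104**, 1517 (1998).
5. A. S. Momi, I. R. Graf, M. C. Abbott and B. B. Machta, "On the analytic origin of two species of cochlear eigenmodes," arXiv:2603.16047.
6. S. J. Elliott, E. M. Ku and B. Lineton, J. Acoust. Soc. Am. **122**, 2759 (2007).
7. Y. Murakami, "Cochlear stability and frequency selectivity with an untuned amplifier in a viscous organ of Corti complex," arXiv:2612.34339.
8. E. Hille, *Ordinary Differential Equations in the Complex Domain* (Wiley, 1976).
9. J. Aguilar and J. M. Combes, Commun. Math. Phys. **22**, 269 (1971).
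10. P. Hébrard and A. Henrot, SIAM J. Control Optim. **44**, 349 (2005).
11. M. Zinkevich, Proc. 20th Int. Conf. on Machine Learning, 928 (2003).
12. G. Zweig, J. Acoust. Soc. Am. **89**, 1229 (1991).
13. A. Recio-Spinoso and J. S. Oghalai, J. Physiol. **595**, 4549 (2017).
14. J. Lindenstrauss, J. Math. Mech. **15**, 971 (1966).
15. G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, 1975), §7.31.
16. Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve, Ann. Probab. **35**, 1740 (2007).

# Appendices

Appendices A–D prove Theorems 1–4 in order. Inner products are linear in their second argument. The letter $c$ denotes positive constants that may change from line to line.

## Appendix A. Stability at human parameters

For $\alpha=2$ we have $Z=Z_{\rm pas}+fA$, where

$$
Z_{\rm pas}=s^2+\varepsilon s+\Omega^2,\qquad A=\frac{\varepsilon(\frac52\Omega+\varepsilon)}{1+s/(2\Omega)} .
$$

The critical impedance factors as

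$$
Z_{\rm crit}=Z_{\rm pas}+A=(s^2+\Omega^2+2\varepsilon\Omega)\,R,\qquad R=1+\frac{\varepsilon}{s+2\Omega}. \tag{A1}
$$

**Reduction to real frequencies.** For real $y$, the numerator of $Z$ is

$$
s^3+(2\Omega+\varepsilon)s^2+(\Omega^2+2\varepsilon\Omega)s+2\Omega^3+f\varepsilon(5\Omega^2+2\varepsilon\Omega).
$$

Since $0\le f<1$, the Routh–Hurwitz test gives $Z\ne0$ for $\operatorname{Re}s\ge0$. In this half-plane $T(s)$ is therefore Fredholm of index zero. It fails to be invertible exactly at the zeros of the holomorphic function

$$
E(s)=Z_{\rm ow}\,p'(\Lambda)+\mu s^2p(\Lambda),
$$

where $p''=\nu^2s^2p/Z$, $p(0)=0$ and $p'(0)=1$.

There are no zeros at large $|s|$, uniformly in $f_\infty$, because $T(s)/s^2\to1+\mathcal K$. Also $E(0)\ne0$. For $f_\infty=0$ there are no zeros in the closed half-plane, since $\operatorname{Re}[\langle h,Th\rangle/s]>0$ for $h\neq0$. By the argument principle, it suffices to exclude modes at $s=i\omega$, $\omega>0$, for every $f_\infty\in[0,1]$.

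Put $w^2=e^{2\Lambda}+2\varepsilon e^\Lambda$. If $\omega\ge w$, then Eq. (A1) gives $\operatorname{Im}Z_{\rm crit}\ge0$ along the BM, so $\operatorname{Im}Z>0$. Equation (6), with the real path and $\psi=0$, excludes a mode. From now on, $0<\omega<w$.

**The path.** Set

$$
\psi=\frac{5\varepsilon\omega}{16(1+\omega^2)},\qquad m_0=0.65\tan\psi .
$$

Then $\psi\le\min(0.015,\ 0.03\,\omega,\ 0.03/\omega)$ and $0.65\psi\le m_0\le0.651\psi$. Let $\mathcal P$ be the polygon

$$
0\ \to\ 0.65+im_0\ \to\ \Lambda-3m_0+im_0\ \to\ \Lambda .
$$

Its three segments have directions $\varphi=\psi,\ 0,\ -\varphi_0$, where $\varphi_0=\arctan\frac13$. Thus $\sin(\psi-\varphi)\ge0$ throughout. Write $y=t+im$, $\chi=\psi+\varphi$ and $\mathcal I[X]=\operatorname{Im}(e^{-i\chi}X)$. We will show that $\mathcal I[Z]>0$ on $\mathcal P$.

Since $nm_0<\pi/2$, the number $e^{-n(y-y_0)}$ has positive real part and nonpositive imaginary part for $0\le m\le m_0$. Hence $f=u+iv$ is holomorphic there, with

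$$
0\le u<1,\qquad v\ge0,\qquad |f|\le\min\big(1,e^{n(t-y_0)}\big).
$$

The denominator $1+i\omega/(2\Omega)$ of $A$ has real part at least 1. Its argument $\vartheta\geq0$ satisfies $\tan\vartheta\le\omega e^{-t}/2$. Therefore

$$
|A|\le2.6\,\varepsilon e^t,\qquad -\vartheta\le\arg A\le m. \tag{A2}
$$

We have $\tan\vartheta\tan2\psi<1$, so $\vartheta+2\psi<\pi/2$. We also have $m+\varphi_0<\pi/2$. Together these give $\operatorname{Re}(e^{-i\chi}A)\ge0$ on all three segments. The contribution of $v$ is thus nonnegative, and

$$
\mathcal I[Z]\ \ge\ \mathcal I[Z_{\rm pas}]+u\,\mathcal I[A]\ =\ (1-u)\,\mathcal I[Z_{\rm pas}]+u\,\mathcal I[Z_{\rm crit}]. \tag{A3}
$$

Finally, write $R=|R|e^{-i\theta}$. From $\operatorname{Re}R\ge1$ and $|2\Omega+i\omega|\ge2e^t$ we obtain

$$
|R|\ge1,\qquad 0\le\theta\le\min\Big(\frac\varepsilon2,\ \frac{\varepsilon(\omega+2me^t)}{4e^{2t}}\Big). \tag{A4}
$$

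**First segment.** Here $\chi=2\psi$, $m\ge t\psi$, $e^t<1.92$ and $u\le e^{-2.5}<0.083$. Using $2(1-t)e^{2t}\le e$,

$$
\begin{aligned}
\mathcal I[Z_{\rm pas}]&=e^{2t}\sin(2m-2\psi)+\omega^2\sin2\psi+\varepsilon\omega\cos2\psi\\
&\ge-e\psi+0.999\,\varepsilon\omega\ \ge\ 0.149\,\varepsilon\omega .
\end{aligned}
$$

By Eq. (A2),

$$
\mathcal I[A]\ge-|A|(\vartheta+2\psi)\ge-2.6\,(0.5+0.06\cdot1.92)\,\varepsilon\omega\ge-1.6\,\varepsilon\omega .
$$

Since $0.083\cdot1.6<0.149$, Eq. (A3) gives $\mathcal I[Z]>0$.

**Second segment.** Here $\chi=\psi$, $m=m_0$ and $t\ge0.65$. We have

$$
\mathcal I[Z_{\rm pas}]\ge e^{2t}\sin(2m_0-\psi)\ge0.299\,\psi e^{2t}.
$$

For the critical impedance,

$$
\begin{aligned}
\frac{\mathcal I[Z_{\rm crit}]}{|R|}&=e^{2t}\sin(2m_0-\psi-\theta)-2\varepsilon e^t\sin(\psi+\theta-m_0)+\omega^2\sin(\psi+\theta)\\
&\ge\psi\big(0.299e^{2t}-0.7\varepsilon e^t+0.999\,\omega^2\big)-\theta\,(e^{2t}+2\varepsilon e^t).
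\end{aligned}
$$

Equation (A4) and the identity $\varepsilon\omega=3.2\,\psi(1+\omega^2)$ give

$$
\theta\,(e^{2t}+2\varepsilon e^t)\le0.276\,\varepsilon(\omega+2m_0e^t)\le0.884\,\psi(1+\omega^2)+0.36\,\varepsilon\psi e^t .
$$

It follows that

$$
\mathcal I[Z_{\rm crit}]/|R|\ge\psi\,\big(0.299e^{2t}-0.102e^t-0.884\big). \tag{A5}
$$

The bracket exceeds $0.017$ at $t=0.65$ and increases thereafter. Thus $\mathcal I[Z]>0$.

**Third segment.** Here $\chi=\psi-\varphi_0$ and $y-\Lambda=m(-3+i)$. For $j=1,2$,

$$
e^{jy}-e^{j\Lambda}=j\,e^{j\Lambda}(y-\Lambda)\int_0^1e^{j(y-\Lambda)x}dx .
$$

The integrand has phase $jmx$ and decreasing modulus. Pairing $x$ with $1-x$ shows that the integral has argument $\delta_j\in[0,jm/2]$, and so $\delta_j<\psi$. Consequently,

$$
\operatorname{Im}\big[e^{-i(\chi+\theta)}(e^{jy}-e^{j\Lambda})\big]=|e^{jy}-e^{j\Lambda}|\sin(\psi+\theta-\delta_j)\ge0 .
$$

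The same holds with $\theta$ replaced by 0. We conclude that

$$
\begin{aligned}
\mathcal I[Z_{\rm crit}]/|R|&\ge(w^2-\omega^2)\sin(\varphi_0-\psi-\theta)>0,\\
\mathcal I[Z_{\rm pas}]&\ge(e^{2\Lambda}-\omega^2)\sin|\chi|+\varepsilon\omega\cos\chi>0 .
\end{aligned}
$$

The last inequality uses $\omega^2-e^{2\Lambda}<2\varepsilon\omega$ and $\tan|\chi|<1/3$. Again $\mathcal I[Z]>0$.

**Validity of the deformation.** The function $Z$ is holomorphic on the closed trapezoid between $\mathcal P$ and $[0,\Lambda]$. We have shown that it is nonzero on the boundary for every $f_\infty\in[0,1]$. At $f_\infty=0$ it has positive imaginary part throughout. By the argument principle it has no zeros inside for any $f_\infty$. A mode therefore continues analytically to $\mathcal P$ and satisfies Eq. (6).

**The oval window.** We use $81\le\omega_{\rm ow}^2\le82$ and $\mu\le2.3$. Since $\zeta=5$,

$$
\operatorname{Im}(e^{-i\psi}Z_{\rm ow})=16\psi(1+\omega^2)\cos\psi-(\omega_{\rm ow}^2-\omega^2)\sin\psi .
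$$

This is positive for $\omega\ge2$. In that case every term of Eq. (6) is nonnegative, which forces $p=0$.

For $\omega<2$, the window term in Eq. (6) is at least

$$
-\frac{\mu\psi\omega^2}{\omega_{\rm ow}^2-\omega^2}\,|p(\Lambda)|^2\ \ge\ -0.03\,\psi\omega^2|p(\Lambda)|^2 .
$$

Let $I$ be the part of the second segment with $\Lambda-2\le t\le\Lambda-1$. On $I$, Eqs. (A2)–(A5) give $\mathcal I[Z]\ge0.28\,\psi e^{2t}$ and $|Z|\le1.03\,e^{2t}$. The coefficient of $|p|^2$ in Eq. (6) is therefore at least

$$
\frac{22^2\cdot0.28}{1.03^2\,e^{7.66}}\,\psi\omega^2>0.06\,\psi\omega^2\qquad\text{on }I.
$$

Let $\mathcal P'$ be the part of the path with $t\ge\Lambda-2$, whose length is below $2.01$. Write $p(\Lambda)=p(y)+\int_y^\Lambda p'$ and average over $y\in I$. The Cauchy–Schwarz inequality gives

$$
|p(\Lambda)|^2\le\tfrac32\int_I|p|^2+6.03\int_{\mathcal P'}|p'|^2 .
$$

The window term is thus at least $-0.045\,\psi\omega^2\int_I|p|^2-0.73\,\psi\int_{\mathcal P'}|p'|^2$. On $\mathcal P'$ we have $\sin(\psi-\varphi)\ge0.999\,\psi$. The left side of Eq. (6) is therefore at least $0.015\,\psi\omega^2\int_I|p|^2$, and again $p=0$. ∎

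## Appendix B. Mode structure at weak friction

Write $T=T_0+\varepsilon B$, where $T_0(s)=\Omega^2+s^2(1+\mathcal K)$. The multiplication operator $B$ equals $s+C\Omega G(s/\Omega)$ on the BM and $\zeta s$ at the window. It is holomorphic on a neighborhood of $\operatorname{Re}s\ge0$. In that half-plane $\|B\|\le c(1+|s|)$, uniformly in $C$. Also $\operatorname{Im}B(i\omega)=\omega\Xi$.

**Lemma 1.** *The operator $T_0(i\omega)$, $\omega\ge0$, has a nontrivial null space only at finitely many frequencies $\omega_j\in(0,1)$. Each null space is spanned by one real, bounded function $h_j$, whose window component is nonzero.*

*Proof.* A null vector has pressure $p=\omega^2\mathcal Kh=(\Omega^2-\omega^2)h$, and $p\in C^1[0,\Lambda]$. For $\omega=0$ or $\omega>e^\Lambda$, the operator is definite. The case $\omega=1$ is excluded by (W).

Let $1<\omega\le e^\Lambda$ and $y_r=\ln\omega$. Square integrability of $h$ forces $p(y_r)=0$. On $(0,y_r)$ we have $p''=\nu^2\omega^2p/(\omega^2-\Omega^2)$, with a positive coefficient. Integrating against $\bar p$ gives $p=0$ there, so $p'(y_r)=0$. Beyond $y_r$ we have $|p''(y)|\le c\sup_{[y_r,y]}|p'|$. Gronwall's inequality gives $p\equiv0$, and then $d=0$ by Eq. (1).

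For $0<\omega<1$ the differential equation is real and regular, and $p'(0)$ determines the solution. If $d=0$, then $p(\Lambda)=p'(\Lambda)=0$ and the solution vanishes.

Suppose there were infinitely many modes. They are orthonormal with respect to $1+\mathcal K$, so they would tend weakly to zero. Then $p_j'\to0$ uniformly, and $d_j\to0$. Since $e^{2y}-\omega_j^2\ge2y$, we have $|h_j(y)|\le\frac12\sup|p_j'|$. Thus $h_j\to0$ in norm, contradicting the normalization. ∎

**Lemma 2.** *Suppose $\omega\geq0$, $\|h^{(n)}\|=1$ and $T_0(i\omega)h^{(n)}\to0$. Along a subsequence, one of the following holds:*

- *$\omega=\omega_j$, and $h^{(n)}$ converges in norm to a multiple of $h_j$;*
- *$1\le\omega\le e^\Lambda$, and the mass $|h^{(n)}|^2d\mathfrak m$ concentrates on the BM at $y=\ln\omega$.*

*Proof.* Take a weak limit $h$, which is a null vector. Compactness of $\mathcal K$ gives $(\Omega^2-\omega^2)(h^{(n)}-h)\to0$ in norm. If $\omega<1$, this implies $h^{(n)}\to h$. If $\omega\ge1$, Lemma 1 gives $h=0$. The window component then tends to zero, as does the mass wherever $\Omega$ is bounded away from $\omega$. ∎

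**Extended modes.** The self-adjoint operator $T_0(i\omega_j)$ is an invertible multiplier plus a compact operator. It is therefore invertible on $h_j^\perp$. Eliminating that subspace reduces $T(s)$ to a scalar holomorphic function. At $\varepsilon=0$ this function has a simple zero, because $\langle h_j,T_0'(i\omega_j)h_j\rangle=2i\omega_j$.

Consequently, for small $\varepsilon$, a fixed small disc about $i\omega_j$ contains exactly one point $s_j$ at which $T$ is not invertible. Uniformly in $C$, and for $s$ in the disc,

$$
\begin{gathered}
s_j=i\omega_j-\frac{\varepsilon\langle h_j,B(i\omega_j)h_j\rangle}{2i\omega_j}+O(\varepsilon^2),\\
T(s)^{-1}=\frac{P_j}{s-s_j}+O(1),\qquad P_j=\frac{h_j\langle h_j,\cdot\rangle}{2i\omega_j}+O(\varepsilon).
\end{gathered}\tag{B1}
$$

The disc about $-i\omega_j$ follows by conjugation. The scaled decay rate of the mode is

$$
\gamma_j:=-2\operatorname{Re}s_j/\varepsilon=\Gamma_j[C]+O(\varepsilon). \tag{B2}
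$$

**Lemma 3.** *Fix $\eta>0$. For small $\varepsilon$, uniformly over $0\le C\le1-\eta$, we have $\|T(s)^{-1}\|\le c/\varepsilon$ at every $s$ with $\operatorname{Re}s\ge0$ outside these discs.*

*Proof.* We first show that $\|Th\|\ge\varepsilon\|h\|/c$. Otherwise there are $\varepsilon_n\to0$, profiles $C_n$, points $s_n$ and unit vectors with $T(s_n)h^{(n)}=o(\varepsilon_n)$.

The $s_n$ are bounded, since $1+\mathcal K\ge1$. A subsequential limit $s$ satisfies $T_0(s)h^{(n)}\to0$. Pairing with $h^{(n)}$ gives $s^2<0$, so after conjugation we may take $s=i\omega$ with $\omega>0$. As $\omega\ne\omega_j$, the second case of Lemma 2 applies.

Now $\operatorname{Re}[\langle h,T_0(s_n)h\rangle/s_n]\ge0$ for every $h$, and $\Xi\ge\eta-|a(\omega/\Omega)-1|$ on the BM. Hence

$$
\operatorname{Re}\frac{\langle h^{(n)},T(s_n)h^{(n)}\rangle}{s_n}\ \ge\ \varepsilon_n\big(\eta-o(1)\big),
$$

a contradiction. The region considered is connected, and $T$ is invertible at large $|s|$. The uniform lower bound therefore gives invertibility throughout. ∎

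By Lemma 3 and Eq. (B2), any fixed profile with $C\le1-\eta$ and all $\Gamma_j[C]>0$ is stable for small $\varepsilon$.

**Proof of Theorem 2(i).** The local impedance $Z(y,\cdot)$ has a zero at

$$
i\Omega-\tfrac\varepsilon2\big[1-iC\,G(i)\big]+O(\varepsilon^2),
$$

with real part $-\frac\varepsilon2(1-C)+O(\varepsilon^2)$. If $0$ lies in the essential range of $Z(\cdot,s)$, then $T(s)$ is not invertible, because $\mathcal K$ is compact. Stability therefore requires $C\le1+O(\varepsilon)$ almost everywhere. By Eq. (B2), it also requires $\Gamma_j[C]\ge-O(\varepsilon)$.

Each $\Gamma_j$ is affine, with $\Gamma_j[0]>0$. For a sufficiently large constant $c$, the profile $(1-c\varepsilon)C$ is thus feasible in Eq. (7). This gives $D[C]\ge\ell_*-O(\varepsilon)$. The second assertion follows from $D[C]\le|\{C<1-\eta\}|+\eta\Lambda$. ∎

**Proof of Theorem 2(ii).** We use Lyapunov's convexity theorem [14]. Given finitely many integrable functions $w_i$ on an interval and a measurable $0\le u\le1$, it provides a set $S$ with $\int_Sw_i=\int uw_i$ for all $i$.

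Apply it to $u=1-C$ for a minimizer of Eq. (7), with the functions $1$ and $a(\omega_j/\Omega)h_j^2$. We obtain $|S|=\ell_*$ and $\Gamma_j[1-\mathbf 1_S]\ge0$. The profile

$$
C^*=(1-\eta)(1-\mathbf 1_S) \tag{B3}
$$

has $\Gamma_j[C^*]\ge\eta\,\Gamma_j[0]>0$, so it is stable for small $\varepsilon$. ∎

## Appendix C. Proof of the cube-root law

**Upper bound.** Consider an extended mode of frequency $\omega<1$. Set $z=e^{-y}$ and $v=\sqrt z\,p$. Then

$$
v_{zz}+Qv=0,\qquad Q=\frac{\nu^2\omega^2}{1-\omega^2z^2}+\frac1{4z^2},\qquad h^2\,|dy|=\frac{z^2v^2\,|dz|}{(1-\omega^2z^2)^2}.
$$

Following Sonin's method [15], put $N=v^2+v_z^2/Q$. Its derivative satisfies

$$
N_z=-\frac{Q_z}{Q^2}v_z^2\ \ge\ -\frac{2\omega^2z}{1-\omega^2z^2}\,N .
$$

Hence $N/(1-\omega^2z^2)$ is nondecreasing in $z$.

Suppose $\ln4\le\ell<\Lambda$, and let $J=[\frac14,\frac12]$. For $z\le\frac14$ and $z'\in J$, monotonicity gives $v(z)^2\le\frac43N(z')$. On $J$ we have $\min Q\ge1$ and $\max Q\le4\min Q$. The interpolation inequality in $L^2(J)$ gives

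$$
\|v_z\|^2\le c\,\|v\|\big(\|v_{zz}\|+\|v\|\big)\le5c\,(\min_J Q)\,\|v\|^2 .
$$

It follows that $\sup_{z\le1/4}v^2\le c\int_Jv^2$. Integrating against $z^2$, we find

$$
\int_\ell^\Lambda h^2dy\le c_1e^{-3\ell}\int_0^\Lambda h^2dy \tag{C1}
$$

with an absolute constant $c_1$.

Take $c_0=\max(\ln4,\frac13\ln c_1)$ and $\ell=\frac13\ln a_++c_0$. If $\ell<\Lambda$, Eq. (C1) gives

$$
\Gamma_j[\mathbf 1_{y>\ell}]\ge\int_0^\Lambda h_j^2\,dy-a_+\int_\ell^\Lambda h_j^2\,dy\ge0 .
$$

If $\ell\ge\Lambda$, the profile $\mathbf 1_{y>\ell}$ vanishes and is again feasible. This proves Eq. (8). The argument following Eq. (B3) applies to this passive segment as well.

**Lower bound.** Put $\lambda=\nu\omega$ and let $\nu\to\infty$. For bounded $\lambda$, the frictionless problem converges to

$$
P''+\lambda^2e^{-2y}P=0,\qquad P(0)=P'(\Lambda)=0 .
$$

The eigenvalues $\lambda_j\to\infty$ of this regular Sturm–Liouville problem are simple zeros of its characteristic function. Each eigenfunction $P^{(j)}$ is therefore a uniform limit of extended-mode pressures, normalized by $p'(0)=1$. In this limit $\omega\to0$, $h\to e^{-2y}P^{(j)}$, and $d$ stays bounded while the window mass $\mu/\nu^2$ vanishes.

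Choose couplings along which $\ell_*$ tends to its lower limit $\ell$, and let $C$ be a weak-* limit of the corresponding minimizers. Then $D[C]=\ell$, and for every $j$,

$$
\int_0^\Lambda\big(1-a(0)C\big)\,e^{-4y}\,\big(P^{(j)}\big)^2dy\ge0 .
$$

The Liouville–Green approximation gives, uniformly on $[0,\Lambda]$,

$$
P^{(j)}\propto e^{y/2}\big[\sin\big(\lambda_j(1-e^{-y})\big)+O(1/\lambda_j)\big].
$$

Let $j\to\infty$ with $C$ fixed. The Riemann–Lebesgue lemma yields

$$
a(0)\int_0^\Lambda Ce^{-3y}dy\le\int_0^\Lambda e^{-3y}dy .
$$

Among profiles with $0\le C\le1$ and $D[C]=\ell$, the left side is smallest for $C=\mathbf 1_{y>\ell}$. Hence $a(0)(e^{-3\ell}-e^{-3\Lambda})\le1-e^{-3\Lambda}$, which is Eq. (9). ∎

## Appendix D. Bounds on self-tuning

Throughout this appendix, $0\le C\le1-\eta$. Constants are independent of $C$, $\varepsilon$ and $M$.

**Local existence.** On the BM, $H=\omega^2Z^{-1}\mathcal KH$. The operator $\mathcal K$ maps $L^2$ into $L^\infty$, and $\|H\|=O(\omega^{-2})$ at high frequency. Thus $C\mapsto V$ is locally Lipschitz in $L^\infty$ on stable profiles. Confinement to an interval acts on paths through the Skorokhod map, which is Lipschitz in the supremum norm [16]. Picard iteration gives a unique local solution.

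At fixed $\varepsilon$, Lemma 3 and Eq. (B1) bound $T(i\omega)^{-1}$ uniformly as long as $\gamma=\min_j\gamma_j$ stays bounded away from zero. The same bound holds for $Z^{-1}$, as one sees by testing on weakly null sequences. To obtain a global stable solution, it therefore suffices to bound $\gamma$ from below. If there are no extended modes, nothing more is needed.

**The extended modes stay stable.** Equation (B1) and Lemma 3 give

$$
\varepsilon\int V\,dy\le c/\gamma+c/\varepsilon .
$$

Let $j$ attain the minimum $\gamma$, and suppose $\gamma_j\le\Gamma_j[0]/2$. Put $U=\{C>0\}$. By Eq. (B2),

$$
a_+\int_Uh_j^2\,dy\ge\Gamma_j[0]-\Gamma_j[C]\ge\Gamma_j[0]/2-O(\varepsilon).
$$

By Cauchy–Schwarz, $\int_Uh_j^4\,dy$ is bounded below. Lemma 1 gives $\langle h_j,b\rangle\ne0$. Integrating the pole in Eq. (B1) over frequency then yields

$$
\varepsilon\int_Uh_j^2\,V\,dy\ge c_2/\gamma-c\varepsilon,\qquad c_2>0 .
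$$

The null vector of $T(s_j)$ is $\tilde h_j=h_j+O(\varepsilon)$. This estimate holds in the supremum norm, because $\tilde h_j=-s_j^2Z^{-1}\mathcal K\tilde h_j$. The operator $T$ is complex symmetric, so differentiating $T(s_j)\tilde h_j=0$ and pairing bilinearly with $\tilde h_j$ gives, at almost every time,

$$
\partial_\tau\gamma_j=-\int\big[a(\omega_j/\Omega)h_j^2+O(\varepsilon)\big]\,\partial_\tau C\,dy .
$$

The confined rule satisfies $\partial_\tau C\le1-\mathbf 1_U\,\varepsilon V/M$ and $|\partial_\tau C|\le1+\varepsilon V/M$. Combining these estimates,

$$
\partial_\tau\gamma_j\ge\frac{a_-c_2-c\varepsilon}{M\gamma}-c\Big(1+\frac1M\Big).
$$

Choose $\varepsilon$ small enough that the numerator is positive. Then $\gamma$ increases whenever it lies below a fixed positive level. The solution is therefore global and stable.

**A sum rule.** For a stable profile, $F(s)=\langle b,T(s)^{-1}b\rangle$ is holomorphic on the closed right half-plane. It is real for real $s$ and is $O(|s|^{-2})$ at infinity. The Kramers–Kronig relation gives

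$$
-\int_0^\infty\operatorname{Im}F(i\omega)\,\frac{d\omega}\omega=\frac\pi2F(0)=\frac{\pi\|b\|^2}{2\omega_{\rm ow}^2}=1 .
$$

Since $b=T(i\omega)H$, we have $-\operatorname{Im}F(i\omega)=\varepsilon\omega\int\Xi|H|^2d\mathfrak m$. Thus

$$
\varepsilon\int_0^\infty\!\!\int\Xi\,|H|^2\,d\mathfrak m\,d\omega=1 . \tag{D1}
$$

**Comparison with the optimum.** Let $C^*$ be the profile (B3), with net friction $\Xi^*$. Define $\Phi\ge0$ by

$$
\Phi(0)=0,\qquad\Phi'(x)=\min(a_-x,\ a_+x).
$$

Put $\tilde a(\beta)=a(\min(\beta,1))$, which lies in $[a_-,a_+]$. Set $X=\Xi^*-|a-\tilde a|(\omega/\Omega)$ on the BM, and $X=\zeta$ at the window. Since $|C^*-C|\le1$, on the BM we have

$$
\Xi=\Xi^*+(C^*-C)\,a\ \ge\ X+\Phi'(C^*-C). \tag{D2}
$$

There are constants $c_3,c_4>0$ such that, for all $h$ and $0\le\omega\le2e^\Lambda$,

$$
\int X|h|^2d\mathfrak m\ge c_3\|h\|^2-c_4\|T_0(i\omega)h\|^2 . \tag{D3}
$$

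Otherwise, after passing to a limiting frequency, there would be unit vectors with $T_0(i\omega)h^{(n)}\to0$ and $\limsup\int X|h^{(n)}|^2d\mathfrak m\le0$. In the first case of Lemma 2, we have $a=\tilde a$ along the BM, and the integral tends to a positive multiple of $\Gamma_j[C^*]>0$. In the second case its lower limit is at least $\eta$. Both are contradictions.

Apply Eq. (D3) to $H$, using $\|T_0H\|\le\|b\|+c\varepsilon\|H\|$. For small $\varepsilon$, this gives $\int X|H|^2d\mathfrak m\ge-c$ when $\omega\le2e^\Lambda$. At higher frequencies, $\|H\|\le c/\omega^2$. Equations (D1) and (D2) now show that every stable profile satisfies

$$
\varepsilon\int_0^\Lambda\Phi'(C^*-C)\,V\,dy\le1+c\varepsilon\le2 . \tag{D4}
$$

**Time average.** Let $\mathcal L=\int\Phi(C^*-C)\,dy$. We have $\Phi'(C^*-C)\ge0$ where $C=0$, and $\Phi'(C^*-C)\le0$ where $C=1-\eta$. Confinement can therefore only decrease $\partial_\tau\mathcal L$. By Eqs. (10) and (D4),

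$$
\partial_\tau\mathcal L\le-\int\Phi'(C^*-C)\,dy+\frac2M .
$$

Also $\Phi'(C^*-C)\ge a_-(1-C)-a_+(1-C^*)$ and $D[C^*]\le\ell_*+\eta\Lambda$. Hence

$$
a_-D[C]\le a_+(\ell_*+\eta\Lambda)+\frac2M-\partial_\tau\mathcal L .
$$

Averaging over time and using $\mathcal L\ge0$ gives Eq. (11). ∎
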